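# Fair Max-Min Diversification for Arbitrary Groups: A 1/2-Approximation with Violation within Polylogarithmic Factors of Hereditary Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair max-min diversification asks for $k$ of $n$ points that are far apart and represent given groups in prescribed numbers. The best possible ratio in general metrics is $1/2$. With many groups, the known algorithms that attain it meet the quotas only in expectation, or up to a sampling error of roughly the square root of each quota.

We show that the error is governed by the discrepancy of the groups, whatever the metric. For any metric and any $m$ possibly overlapping groups with lower and upper quotas, we find in expected polynomial time a $1/2$-approximate set of exactly $k$ points that violates each quota by $O(H_k\log^4 n\log^{3/2}m)$. Here $H_k\ge1$ is the hereditary discrepancy of the groups on at most $k$ points. The guarantee holds even against lotteries that are fair only in expectation. For that benchmark the ratio is optimal, and the violation is optimal up to the logarithmic factors. In $\mathbb R^d$ with $d\ge2$ fixed, one set can therefore represent every color in every axis-parallel box with polylogarithmic error.

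The main tool works in every norm. It turns a vector balancing algorithm into one that outputs an independent set of a given graph, provided the fractional input has weight at most one on each closed neighborhood. We do not obtain exact quotas or near-linear time.

## 1 Introduction

A summary of a dataset should avoid near-duplicates and should reflect the population it comes from. Fair max-min diversification (FairDiv) [18] captures both goals. Each point has one color, $k_j$ points of color $j$ are required, and the smallest distance between selected points is maximized. Kurkure et al. [11] gave a fast algorithm for points in $\mathbb R^d$ with ratio $\frac1{2(1+\varepsilon)}$ and approximate fairness in expectation. They ask for stronger fairness, and for methods that handle upper quotas and other metrics.

Fairness in expectation says little about the one set that is actually drawn. Moreover, a single partition into colors may not express what is wanted.

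**Example.** Consider the jury of [11], whose members should live far apart and come from all communities. A jury can meet every statewide quota while drawing all members of one community from the north and all members of another from the south. To prevent this, each community needs a quota in each region. These groups are numerous, and every person belongs to many of them.

For such groups some error is unavoidable even when distances play no role, and discrepancy theory says how much. This paper asks how much more error is needed to keep the selected points apart. At ratio $1/2$, the answer is at most a polylogarithmic factor, for every family of groups.

**Problem Definition.** Let $P$ be a metric space with $n$ points, and let $\operatorname{div}(S)$ be the smallest distance between distinct points of $S\subseteq P$. Write $x(W)=\sum_{p\in W}x_p$, and let $\mathbf 1_S$ be the indicator vector of $S$.

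**Definition 1 (GFairDiv).** The input consists of $P$, an integer $2\le k\le n$, and groups $P_1,\dots,P_m\subseteq P$ with rational quotas $l_j\le u_j$. The *violation* of $S$ is the largest distance from $|S\cap P_j|$ to the interval $[l_j,u_j]$, over all $j$. The goal is a $k$-point set with large diversity and small violation.

We assume $m\ge2$, repeating a group if necessary. FairDiv is the case where the groups partition $P$ and $l_j=u_j=k_j$.

A *fair lottery* is a distribution on $k$-point sets with $\mathbb E|S\cap P_j|\in[l_j,u_j]$ for all $j$. We assume that one exists. Let $\gamma^\circ$ be the largest value such that some fair lottery uses only sets of diversity at least $\gamma^\circ$. If sets of violation zero exist, and $\gamma^*$ is their best diversity, then $\gamma^\circ\ge\gamma^*$.

The relevant discrepancy parameter is

$$
H_k=\max\Big\{1,\ \max_{X\subseteq P,\ |X|\le k}\ \min_{\chi\in\{\pm1\}^X}\ \max_j\Big|\sum_{p\in X\cap P_j}\chi_p\Big|\Big\}.
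$$

It does not depend on the metric, and our algorithm does not need to know it.

| Method | Groups | Ratio | Fairness | Time |
|---|---|---|---|---|
| [1] | disjoint | $1/2$ | in expectation | polynomial |
| [11], in $\mathbb R^d$ | disjoint | $\frac1{2(1+\varepsilon)}$ | approximate, in expectation | $\tilde O(nk)$ |
| [17] | arbitrary, lower quotas | $1/2$ | error $O(\sqrt{l_j\log m})$ | polynomial |
| [17] | disjoint | $1/4$ | exact | $2^{O(k)}\operatorname{poly}(n)$ |
| [13] | arbitrary | $1/6$ | exact | $2^{2^{O(m^2)}}\operatorname{poly}(n)$ |
| **This paper** | arbitrary | $1/2$ | error $O(H_k\log^4n\log^{3/2}m)$ | expected polynomial |

*Table 1: Comparison with earlier guarantees.*

### 1.1 Contributions

In Section 3 we prove a transference theorem (Theorem 3.6). Let $x$ give weight at most one to every closed neighborhood of a graph, and total weight at most $k$. Attach to each vertex a vector $v_p$ in any normed space. Suppose that any $k$ or fewer signed sums of $O(\log n)$ of these vectors can be given signs so that their total has norm at most $\beta$. Then we can sample an independent set $S$ such that

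$$\Big\|\sum_{p\in S}v_p-\sum_p x_pv_p\Big\|=O(\beta\log^3n)$$

in every outcome. Each vertex is selected with probability $x_p\pm n^{-2}$.

In Section 4 we derive the last row of Table 1 (Theorem 4.2). We also show that, against fair lotteries, neither the ratio $1/2$ nor the dependence on $H_k$ can be improved (Theorem 4.3).

In Section 5 we treat quotas for each color in each geometric range of $\mathbb R^d$, for fixed $d\ge2$. The violation is $O(\log^{d+5}n)$ for boxes and $O(k^{1/2-1/(2d)}\log^6n)$ for balls and halfspaces. We also give applications to numerical attributes and to bounded-degree graphs.

The bounds are asymptotic. They improve on the sampling error of [17] only when a quota exceeds $H_k^2$ by a polylogarithmic factor.

## 2 Preliminaries

**Known techniques for FairDiv.** We use the ball relaxation of Addanki et al. [1], which also underlies [11]. For $\gamma>0$, let $G_\gamma$ join two distinct points when their distance is less than $\gamma/2$. Let $N[p]$ denote the closed neighborhood of $p$. Consider

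$$
\mathrm{LP}(\gamma):\qquad x\ge0,\qquad x(P)=k,\qquad l_j\le x(P_j)\le u_j\ \ \forall j,\qquad x(N[p])\le1\ \ \forall p .
$$

By the triangle inequality, a set of diversity at least $\gamma$ has at most one point in each $N[p]$. Hence the selection probabilities of an optimal fair lottery satisfy $\mathrm{LP}(\gamma^\circ)$. Since $\gamma^\circ$ is a pairwise distance, trying all such distances gives, in polynomial time, a value $\gamma\ge\gamma^\circ$ and a solution $x$ of $\mathrm{LP}(\gamma)$. Every independent set of $G_\gamma$ has diversity at least $\gamma^\circ/2$.

**Discrepancy.** For a matrix $M$, let $\gamma_2(M)$ be the least $\Gamma$ such that $M_{ji}=\langle b_j,c_i\rangle$ for some vectors with $\|b_j\|_2\le\Gamma$ and $\|c_i\|_2\le1$. This is a norm on matrices, and a near-optimal factorization can be found by semidefinite programming (see [15]). It does not increase when columns are repeated, negated or set to zero.

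The following two results are used only in the proof of Lemma 4.1.

**Theorem 2.1 ([15]).** If $M$ has $m\ge2$ rows, then $\gamma_2(M)=O(\log m)\cdot\operatorname{herdisc}(M)$. Here $\operatorname{herdisc}(M)$ is the maximum, over column submatrices $M'$, of $\min_\chi\|M'\chi\|_\infty$, with $\chi$ ranging over sign vectors.

**Theorem 2.2 ([5]).** Given vectors $c_i$ with $\|c_i\|_2\le1$, a randomized polynomial-time algorithm finds signs $\chi_i$ such that $\mathbb E\exp\langle b,\sum_i\chi_ic_i\rangle\le\exp(O(\|b\|_2^2))$ for every vector $b$.

**Balancers.** Fix vectors $v_p$ in a normed space, and put $v(y)=\sum_py_pv_p$. A *$(k,D,\beta)$-balancer* receives at most $k$ vectors $g_i$, each presented as a signed sum of at most $D$ of the $v_p$, with repetitions allowed. It returns signs $\chi_i$ with $\|\sum_i\chi_ig_i\|\le\beta$. It may be randomized, but the bound must always hold. Applying it to a single vector shows that $\|v_p\|\le\beta$.

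## 3 Balanced rounding to an independent set

In this section $G$ is any graph on a set $P$ of $n\ge2$ vertices. The vector $x\ge0$ satisfies $x(N[p])\le1$ for all $p$, and $x(P)\le k$ for an integer $1\le k\le n$.

**High-level idea.** A balancer knows nothing about edges, so we do not apply it to vertices. We keep an independent set $S$ and apply the balancer to local changes of $S$, called moves. With suitable rates, the moves add up to exactly $x-\mathbf 1_S$.

The moves cannot all be performed together. However, a sample containing a small fraction $\rho$ of them can be made both compatible and balanced. Performing it multiplies the current error by $1-\rho$ and adds a small new error. Repeating this step reaches the full density $x$, even though each sample is sparse.

**Parameters.** Let $\ell$ be the least power of two with $\ell\ge\max\{128,12\log_2n\}$. Let $Q$ be the least power of two with $Q\ge4n^2$. Put

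$$r=32\ell,\qquad \rho=\frac1{16r\ell},\qquad T=\frac\ell\rho=512\ell^3 .$$

We assume a $(k,2r,\beta)$-balancer.

Round every $x_p$ down to a multiple of $1/Q$. This preserves the constraints and changes $v(x)$ by at most $n\beta/Q\le\beta$. Until Theorem 3.6, $x$ denotes the rounded vector.

Scan the vertices and pack them into *bins* of $x$-weight at most one, opening a new bin when the next vertex does not fit. Two consecutive bins weigh more than one, so there are at most $2k$ bins. The *test sets* are the bins and the closed neighborhoods. There are at most $3n$ of them.

Call $S$ *sparse* if it has fewer than $r$ vertices in each test set. A sparse set has at most $2kr$ vertices.

### 3.1 Moves

For an independent set $S$ there are two kinds of moves.

* For $p\in P$, the *insertion* of $p$ removes $N[p]\cap S$ and then adds $p$. Its rate is $x_p$.
* For $s\in S$, the *deletion* of $s$ removes $s$. Its rate is $1-x(N[s])\ge0$.

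The *effect* $\delta(\mu)$ of a move $\mu$ is the indicator of what it adds minus the indicator of what it removes. The effect of a list is the sum of the effects of its entries. Lists may be padded with *null* entries, which do nothing.

Let $\mathcal L(S)$ contain each move with multiplicity $Q$ times its rate. Two entries *clash* if they remove a common vertex, or if they add equal or adjacent vertices.

**Lemma 3.1.** Let $S$ be independent.

1. $\delta(\mathcal L(S))=Q(x-\mathbf 1_S)$.
2. If the entries of $\mathcal A\subseteq\mathcal L(S)$ do not clash, then $\mathbf 1_S+\delta(\mathcal A)$ is the indicator of an independent set.
3. If $S$ is sparse, then each $v(\delta(\mu))$ is a signed sum of at most $r$ of the $v_p$, and each entry clashes with at most $Qr$ entries.

*Proof.* A vertex $p$ is added by exactly $Qx_p$ entries. A vertex $s\in S$ is removed by $Q\,x(N[s])$ insertions and $Q(1-x(N[s]))$ deletions, so by exactly $Q$ entries. This proves (1).

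For (2), perform all removals and then all additions. The removed sets are disjoint and the added vertices are distinct. An added vertex that was already in $S$ is removed by its own move. Hence the new indicator is $\mathbf 1_S+\delta(\mathcal A)$. The added vertices are pairwise nonadjacent, and all their neighbors in $S$ have been removed, so the new set is independent.

For (3), a move removes at most $r-1$ vertices and adds at most one. Each removed vertex is removed by $Q$ entries. If the move adds $p$, at most $Q$ entries add a vertex of $N[p]$. ∎

**Example.** Take the path $a,b,c$ with $x=(\frac13,\frac13,\frac13)$ and $S=\{a,c\}$. Inserting $a$ or $c$ has no effect. Inserting $b$ has effect $(-1,1,-1)$. The two deletions have effects $(-1,0,0)$ and $(0,0,-1)$. All rates are $\frac13$, and the weighted sum is $(-\frac23,\frac13,-\frac23)=x-\mathbf 1_S$.

### 3.2 The Tournament procedure

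The input is a list $\mathcal L$ of moves of a sparse independent set, possibly with null entries. It is divided into at most $k$ *heats* of $2^h$ entries each, where $h\le r$. The output contains one *winner* from each heat.

> **Tournament**$(\mathcal L)$. For $i=h,h-1,\dots,1$:
>
> 1. Pair up the $2^i$ surviving entries of each heat. Give a pair $(\mu,\mu')$ the vector $g=v(\delta(\mu))-v(\delta(\mu'))$.
> 2. Put each pair into one of $B_i=4ri^2$ buckets, independently and uniformly.
> 3. Split each bucket into as few batches of at most $k$ pairs as possible, and run the balancer on each batch.
> 4. For each bucket, toss a fresh fair coin. On heads, reverse all signs in that bucket.
> 5. From each pair keep $\mu$ if its sign is $+1$, and $\mu'$ otherwise.

The balancer may correlate its signs arbitrarily. The random buckets ensure that the signs of any few pairs still look almost independent.

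**Lemma 3.2.** The list $\mathcal W$ of winners has the following properties.

1. In every outcome, $\|v(\delta(\mathcal W))-2^{-h}v(\delta(\mathcal L))\|\le25r\beta$.
2. Each entry wins with probability exactly $2^{-h}$.
3. Any $t\le r$ specified entries all win with probability at most $(2\cdot2^{-h})^t$.

*Proof.* Let $\mathcal L_i$ be the list at the start of level $i$, and let $\mathcal L_0=\mathcal W$. Let $Z_i$ be the sum of the pair vectors at level $i$, with their final signs. Then

$$v(\delta(\mathcal L_{i-1}))=\tfrac12v(\delta(\mathcal L_i))+\tfrac12Z_i .$$

Each pair vector is a signed sum of at most $2r$ of the $v_p$, so the balancer applies. There are at most $2^{i-1}k$ pairs, and hence at most $B_i+2^{i-1}$ batches. Reversing all signs of a batch preserves the norm of its sum. Thus $\|Z_i\|\le(B_i+2^{i-1})\beta$. Since $\sum_{i\ge1}i^22^{-i}=6$, the error in (1) is at most

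$$\sum_{i=1}^h2^{-i}\|Z_i\|\le(24r+h/2)\beta\le25r\beta .$$

The coin in Step 4 lets a surviving entry pass each level with conditional probability exactly $1/2$. This gives (2).

For (3), condition on any history in which the $t$ entries reach level $i$. If two of them are paired, they cannot both pass. Otherwise they lie in $t$ different pairs. Suppose these pairs occupy $b$ distinct buckets. Given the buckets and the balancer's answers, all $t$ entries pass with probability at most $2^{-b}$.

Reveal the buckets of these pairs one at a time. Each repeats an earlier bucket with conditional probability at most $t/B_i$. Therefore

$$\mathbb E\,2^{-b}\le\Big(\frac{1+t/B_i}2\Big)^t .$$

Multiply over the levels, and use $\prod_i(1+t/B_i)\le\exp\big(\sum_i\frac1{4i^2}\big)=e^{\pi^2/24}<2$. ∎

### 3.3 The Round procedure

> **Round**$(G,x)$. Set $S=\emptyset$. Perform $T$ rounds of the following steps, and then return $S$.
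>
> 1. Pad $\mathcal L(S)$ to $k$ heats of $16rQ$ entries. Run Tournament to obtain $\mathcal W$.
> 2. Form the clash graph on the non-null entries of $\mathcal W$. If a connected component has at least $\ell$ entries, **abort**.
> 3. Pad each component to a heat of $\ell$ entries. Run Tournament to obtain $\mathcal A$.
> 4. Apply the moves of $\mathcal A$ to $S$. If $S$ is no longer sparse, **abort**.

**Proof of correctness.** Every round starts with a sparse set, so $|\mathcal L(S)|\le Q(k+2kr)\le16rQk$. The padding in Step 1 is therefore possible. Both heat sizes are powers of two and are at most $2^r$. Step 3 has at most $k$ heats because $|\mathcal W|=k$.

The non-null entries of $\mathcal A$ come from different components, so they do not clash. By Lemma 3.1, $S$ stays independent. Let $S_t$ be the set after round $t$.

**Lemma 3.3.** If the run does not abort, then $\|v(\mathbf 1_{S_T}-x)\|\le\beta+50r\beta/\rho=O(\beta\ell^3)$.

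*Proof.* Put $e_t=v(\mathbf 1_{S_t}-x)$. In round $t$, Lemmas 3.1(1) and 3.2(1) give

$$
v(\delta(\mathcal W))=-\frac{e_{t-1}}{16r}+\xi,\qquad
v(\delta(\mathcal A))=\frac{v(\delta(\mathcal W))}\ell+\xi',
$$

where $\|\xi\|,\|\xi'\|\le25r\beta$. By Lemma 3.1(2),

$$e_t=e_{t-1}+v(\delta(\mathcal A))=(1-\rho)e_{t-1}+\xi/\ell+\xi' .$$

We have $\|e_0\|\le k\beta$ and $(1-\rho)^T\le e^{-\ell}\le1/k$. Summing the geometric series proves the lemma. ∎

**Lemma 3.4.** The probability $f$ of aborting is at most $1/(16n^3)$.

*Proof.* First consider Step 2 of a fixed round, conditioned on the past. There are at most $Q(k+n)\le16n^3$ non-null entries, and their clash graph has maximum degree at most $Qr$.

A connected set of $\ell$ entries can be described by a root, the shape of a rooted plane spanning tree, and a choice of neighbor for each tree edge. There are at most $4^\ell$ shapes, and so at most $16n^3(4Qr)^\ell$ such sets. An abort requires all entries of one such set to win. By Lemma 3.2(3), this has probability at most

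$$16n^3(4Qr)^\ell\Big(\frac2{16rQ}\Big)^\ell=16n^32^{-\ell}.$$

Next consider Step 4, and fix a test set $W$. Label each entry that inserts a vertex of $W$ by its round, its vertex and its copy number. The set of possible labels does not depend on the run, and it has size at most $TQ$.

Condition on the history before a round. Applying Lemma 3.2(3) to both tournaments, any $t\le r$ specified labels of that round are all applied with probability at most

$$\Big(\frac2{16rQ}\cdot\frac2\ell\Big)^t=\Big(\frac{4\rho}Q\Big)^t .$$

Multiplying over rounds, any $r$ specified labels are all applied with probability at most $(4\rho/Q)^r$.

If $S$ ever has $r$ vertices in $W$, then at least $r$ labels were applied. This has probability at most

$$\binom{TQ}r\Big(\frac{4\rho}Q\Big)^r\le\Big(\frac{4e\ell}r\Big)^r=(e/8)^r\le2^{-r}.$$

In total,

$$f\le T\cdot16n^32^{-\ell}+3n2^{-r}\le2^{14}\ell^3n^32^{-\ell}.$$

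Since $\ell\ge128$, we have $2^{14}\ell^3\le2^{\ell/2-4}$. Also $2^{-\ell/2}\le n^{-6}$. The bound follows. ∎

**Lemma 3.5.** For every vertex $p$,

$$\big|\Pr[p\in S_T\mid\text{no abort}]-x_p\big|\le e^{-\ell}+(k+2)f .$$

*Proof.* Keep $S_t$ unchanged after an abort, and put $y_t=\Pr[p\in S_t]-x_p$. Let $E_t$ be the event that round $t$ starts. Let $F_t\subseteq E_t$ be the event that it aborts in Step 2.

Apply Lemma 3.2(2) to the second tournament and then to the first. Together with Lemma 3.1(1), this gives

$$
\begin{aligned}
y_t-y_{t-1}
&=\tfrac1\ell\,\mathbb E\big[(\mathbf 1_{E_t}-\mathbf 1_{F_t})\,\delta(\mathcal W)_p\big]\\
&=\rho\,\mathbb E\big[\mathbf 1_{E_t}(x-\mathbf 1_{S_{t-1}})_p\big]-\tfrac1\ell\,\mathbb E\big[\mathbf 1_{F_t}\,\delta(\mathcal W)_p\big].
\end{aligned}
$$

We have $\Pr[E_t]\ge1-f$, $|(x-\mathbf 1_{S_{t-1}})_p|\le1$ and $|\delta(\mathcal W)_p|\le k$. Hence

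$$|y_t-(1-\rho)y_{t-1}|\le\rho f+k\Pr[F_t].$$

The events $F_t$ are disjoint, so $|y_T|\le e^{-\ell}+f+kf$. Conditioning on no abort changes a probability by at most $f$. ∎

**Running time.** There are $O(\log^3n)$ rounds, and all lists have polynomial length. We restart after an abort. By Lemma 3.4, the expected number of runs is less than two.

Restoring the unrounded $x$ adds at most $\beta$ to the error in Lemma 3.3. It adds at most $1/(4n^2)$ to the error in Lemma 3.5, which then totals less than $n^{-2}$. This proves the transference theorem.

**Theorem 3.6.** Let $G$ be a graph on $n\ge2$ vertices and let $1\le k\le n$ be an integer. Let $x\ge0$ have total weight at most $k$ and satisfy $x(N[p])\le1$ for every vertex $p$. Let the vectors $v_p$, in any normed space, have a $(k,D,\beta)$-balancer with $D=64\ell=O(\log n)$. With an expected polynomial number of steps and balancer calls, one can sample an independent set $S$ such that

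$$\Big\|\sum_{p\in S}v_p-\sum_px_pv_p\Big\|=O(\beta\log^3n)$$

in every outcome, and $|\Pr[p\in S]-x_p|\le n^{-2}$ for every $p$.

## 4 Fair diversification for arbitrary groups

### 4.1 The algorithm

Let $A$ be the incidence matrix of the groups, and let $A'$ be $A$ with an additional all-ones row. Take $v_p$ to be column $p$ of $A'$, with the $\ell_\infty$ norm. A subscript $X$ restricts a matrix to the columns in $X$.

**Lemma 4.1.** These vectors have a $(k,D,\beta)$-balancer with $\beta=O(DH_k\log^{3/2}m)$ that runs in expected polynomial time.

*Proof.* Let $|X|\le k$. Theorem 2.1 and the triangle inequality give

$$\gamma_2(A'_X)\le\gamma_2(A_X)+1=O(H_k\log m).$$

Let $M$ have the balancer's input vectors as its columns. Write $M=M_1+\dots+M_D$, where $M_t$ holds the $t$-th term of each signed sum, or zero if there is no such term. Each $M_t$ uses at most $k$ distinct columns of $A'$, with signs and repetitions. Thus $\gamma_2(M)=O(DH_k\log m)$.

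Compute a factorization $M_{ji}=\langle b_j,c_i\rangle$ with $\|c_i\|_2\le1$ and $\|b_j\|_2\le\Gamma=O(\gamma_2(M))$. Apply Theorem 2.2 to the $c_i$. By the subgaussian tail bound and a union bound over the rows,

$$\|M\chi\|_\infty\le C\,\Gamma\sqrt{\log m}$$

with probability at least $1/2$, for an absolute constant $C$. Check this inequality, and repeat until it holds. ∎

The algorithm computes $\gamma\ge\gamma^\circ$ and $x$ as in Section 2. It then applies Theorem 3.6 to $G_\gamma$ with this balancer. The resulting independent set satisfies

$$\big||S\cap P_j|-x(P_j)\big|\le\Delta\quad\text{for all }j,\qquad\big||S|-k\big|\le\Delta,$$

where $\Delta=O(H_k\log^4n\log^{3/2}m)$.

It remains to correct the size. If $|S|>k$, delete arbitrary points. If $|S|<k$, then

$$x\Big(\bigcup_{s\in S}N[s]\Big)\le|S|<k=x(P).$$

Hence some point lies outside all these neighborhoods, and adding it keeps $S$ independent. Repeat until $|S|=k$. At most $\Delta$ points are added or deleted, so the final violation is at most $2\Delta$.

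**Theorem 4.2.** For every instance of GFairDiv that has a fair lottery, in any metric, an expected polynomial-time algorithm returns exactly $k$ points with diversity at least $\gamma^\circ/2$ and violation $O(H_k\log^4n\log^{3/2}m)$. In particular, the diversity is at least $\gamma^*/2$ whenever the quotas can be met exactly.

If the size correction is skipped, the set has $k\pm\Delta$ points, and each point keeps its selection probability $x_p$ up to $n^{-2}$.

### 4.2 Tightness

**Theorem 4.3.**

1. For every family of groups and every $k$ with $H_k>1$, there is an instance with a fair lottery in which every set has violation at least $H_k/2$. Its groups are restrictions of the given groups, and its parameter $H_k$ is unchanged.
2. For every $k\ge2$, there is an instance with $H_k=1$ in which every $k$-point set of diversity greater than $\gamma^\circ/2$ has violation $k/2$.

*Proof.* For (1), let $X$ attain the maximum in the definition of $H_k$. Keep only the points of $X$, and add $k$ points that belong to no group. Use any metric, and set $l_j=u_j=|P_j\cap X|/2$.

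Choose each point of $X$ with probability $1/2$, and fill up to size $k$ with the new points. This is a fair lottery. Any set $S$ defines signs on $X$, with $+1$ exactly on $S\cap X$. The violation of $S$ is half the discrepancy of these signs, so it is at least $H_k/2$.

For (2), take two colors with $k$ points each, and give both the quota $l_j=u_j=k/2$. Points of the same color are at distance $2$, and points of different colors are at distance $1$. Selecting one whole color at random is a fair lottery, so $\gamma^\circ=2$. Every set of diversity greater than $1$ is monochromatic. ∎

The ratio is also optimal against $\gamma^*$. Beating $1/2$ with exactly $k$ points is NP-hard in general metrics, even without groups [20]. Part (1) concerns instances that are only required to have a fair lottery. It is not a hardness result for instances whose quotas can be met exactly.

## 5 Extensions

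### 5.1 Fairness in every range

Let $P\subset\mathbb R^d$ be partitioned into colors, with $d\ge2$ fixed. Suppose each group consists of the points of one color inside one range. There are $n^{O(d)}$ distinct groups for the ranges below, and duplicates can be merged by intersecting their quota intervals.

The colors can be signed separately, so $H_k$ is at most the worst-case discrepancy of $k$ points for these ranges. The known bounds are:

* $O(\log^{d-1/2}k)$ for axis-parallel boxes [19];
* $O(k^{1/2-1/(2d)})$ for halfspaces [14];
* $O(k^{1/2-1/(2d)}\sqrt{\log k})$ for balls [16].

Substituting them into Theorem 4.2 gives the following.

**Corollary 5.1.** For such instances with a fair lottery, one can find in expected polynomial time $k$ points of diversity at least $\gamma^\circ/2$. The violation is $O(\log^{d+5}n)$ for boxes, and $O(k^{1/2-1/(2d)}\log^6n)$ for halfspaces or balls.

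Some $k$-point sets have halfspace discrepancy $\Omega(k^{1/2-1/(2d)})$ [3], and on a finite set every halfspace can be replaced by a ball. By Theorem 4.3(1), the exponent of $k$ is therefore optimal.

### 5.2 Numerical attributes

Suppose each point has a rational feature vector $\phi(p)\in\mathbb R^q$, with $\|\phi(p)\|\le1$ in some norm. Put $v_p=(\phi(p),1)$, with norm $\|(a,b)\|=\max\{\|a\|,|b|\}$.

A balancer comes from a classical linear algebra argument (see [7]). A vertex of the polytope $\{\chi:\ |\chi_i|\le1,\ \sum_i\chi_ig_i=0\}$ has at most $q+1$ coordinates outside $\{\pm1\}$. Rounding these to the nearest sign gives $\beta\le D(q+1)$. Now apply Theorem 3.6, and correct the size as in Section 4.1.

**Corollary 5.2.** Given a solution $x$ of $\mathrm{LP}(\gamma)$, one can find in expected polynomial time a $k$-point set $S$ of diversity at least $\gamma/2$ with

$$\Big\|\frac1k\sum_{p\in S}\phi(p)-\frac1k\sum_px_p\phi(p)\Big\|=O\Big(\frac{q\log^4n}k\Big).$$

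### 5.3 Bounded-degree graphs

In a graph of maximum degree $\Lambda$, the vector $x_p=1/(\Lambda+1)$ meets the hypothesis of Theorem 3.6. Lemma 4.1 then gives a balanced form of the greedy bound $n/(\Lambda+1)$ on the independence number.

**Corollary 5.3.** Let $k=\lceil n/(\Lambda+1)\rceil$. For any $m\ge2$ vertex sets $P_j$, one can find in expected polynomial time an independent set $S$ such that, for all $j$,

$$|S\cap P_j|=\frac{|P_j|}{\Lambda+1}\pm O(H_k\log^4n\log^{3/2}m).$$

## 6 Related work

Moumoulidou et al. [18] introduced FairDiv, including a version with overlapping groups. Wang et al. [21] added upper quotas. Addanki et al. [1] introduced the ball relaxation, and Kurkure et al. [11] solved and rounded it implicitly with geometric data structures.

The closest result is due to Mestre, Trinh and Wirth [17]. Their greedy rounding has ratio $1/2$ and a Chernoff-type lower tail for each group, even when groups overlap. It gives no upper bounds on the counts and does not use the structure of the groups. Exact quotas are obtained at ratio $1/4$ in time exponential in $k$ [17], at ratio $1/6$ in time doubly exponential in a polynomial of $m$ [13], and at ratio $1/4$ for a constant number of disjoint groups [4].

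Several ingredients of our proof come from earlier work. Mahabadi, Narayanan and Sivashankar [13] use the same insertion and deletion moves, which they call atoms. They also use the analogue of Lemma 3.1(1) for an integral optimum. Ansari et al. [4] use related repair vectors. Rounding by repeated halving, and the argument for Theorem 4.3(1), are standard in discrepancy theory; see Lovász, Spencer and Vesztergombi [12]. Counting connected sets to show that conflict components are small follows Beck [8]. What this paper adds is the combination of balanced sparse samples with the contraction in Lemma 3.3, which reaches the full density $x$ with an arbitrary balancer.

Discrepancy under hard constraints has been studied for matroids [6, 9]. Flanigan et al. [10] use Beck–Fiala rounding to select panels without distance constraints. Aharoni et al. [2] study independent sets that represent the classes of a vertex partition.

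## 7 Future work

This paper does not settle whether ratio $1/2$ is achievable in polynomial time with exact quotas and arbitrarily many disjoint colors. The ball relaxation alone cannot give it, since its integrality gap for exact quotas is $4$ [17].

Two further questions concern the rounding itself. Can the factor $\log^3n$ in Theorem 3.6 be replaced by a constant? Can the implicit methods of [11] bring Corollary 5.1 close to linear time?
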